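# Convergence of the DRAP algorithm for phase retrieval without a spectral gap or metric subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study DRAP, the convex combination of the alternating projection and Douglas–Rachford operators, for phase retrieval. An explicit Lyapunov function shows that it converges near every solution, with no spectral gap, metric subregularity or positivity assumption. For noisy data we obtain a local and a global convergence criterion, both with optimal thresholds. When a spectral gap is present, we determine the exact linear rate and show that the best relaxation parameter gives a square-root speed-up. We also prove that two images suffice for such a gap.

## 1 Introduction

*Phase retrieval* asks for a complex signal of which only intensities can be recorded. In wavefront sensing, the signal is the field in the pupil, and the data are a few images taken with known phase diversities. The standard solvers descend from Gerchberg and Saxton [3] and Fienup [4], and they look for a common point of two sets. Among them are alternating projection (AP), the Douglas–Rachford algorithm (DR), its relaxation RAAR [5], and Thao's DRAP algorithm [2], which moves from AP to DR as a parameter $\lambda$ goes from $0$ to $1$.

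Thao, Soloviev and Verhaegen [1] gave two criteria for local linear convergence of DRAP. Their Theorem 1 assumes positive intensities and a spectral gap $\sigma_2<1$, and yields a rate in $(\sigma_2,1)$. Their Theorem 2 assumes metric subregularity. Both concern exact data. The effect of $\lambda$ on the speed is left unresolved there, as is the choice of two diversities that ensure metric subregularity.

Related methods have been analyzed under similar hypotheses. A spectral gap is used for DR [6], RAAR [7], AP [8] and Douglas–Rachford splitting [9]. The local results for inconsistent problems in [2, 10] rest on forms of metric subregularity, and Chen [11] treats RAAR near local saddles for a sufficiently large penalty. Łojasiewicz arguments avoid regularity of the intersection for AP [12] and for damped DR splitting with restricted step size [13, 14]. We know of no such result for DRAP with $0<\lambda<1$.

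This paper makes four contributions, valid for all $\lambda\in[0,1)$.

1. For arbitrary data and an arbitrary starting point, DRAP converges if its amplitudes eventually stay uniformly above an explicit fraction $\gamma_\lambda$ of the measured ones. A computable test on the starting point guarantees this (Theorem 1).
2. DRAP converges near every solution, without the hypotheses of either theorem of [1]. With noise, it converges near the fixed point associated with any local least-squares minimizer whose amplitude ratio exceeds an explicit number $\theta_\lambda$ (Theorem 2). Neither $\gamma_\lambda$ nor $\theta_\lambda$ can be lowered.
3. If $0<\sigma_2<1$, we find the exact rate. It is always smaller than $\sigma_2$, and its minimum over $\lambda$ is $1-\sqrt{1-\sigma_2^2}$ (Theorem 3).
4. We characterize the signals for which two generic diversities give $\sigma_2<1$ without oversampling. For a large class of apertures, two defocused images give $\sigma_2<1$ for every wavefront (Propositions 1 and 2).

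Section 2 formulates the problem and Section 3 describes the algorithm. Section 4 contains the convergence analysis, and Section 5 shows that the results are sharp.

**Mathematical notation.** We regard $\mathbb C^N$ as a real Hilbert space with $\langle y,z\rangle=\operatorname{Re}(y^*z)$, and write $\mathrm j=\sqrt{-1}$. The product $\odot$, quotients, moduli and square roots of vectors are entrywise. The projector on a closed set $\Omega$ is $P_\Omega$, its limiting normal cone is $N_\Omega$, and $\partial$ is the limiting subdifferential. Open balls are written $\mathbb B_\delta(y)$, and $\operatorname{dist}_{\rm opt}(x,x')=\min_{|c|=1}\|cx-x'\|$. A sequence has *finite length* if $\sum_k\|y_{k+1}-y_k\|<\infty$.

## 2 Problem formulation

### 2.1 Phase retrieval

Let $M\in\mathbb C^{N\times n}$ be any isometry, $r\in\mathbb R_+^N\setminus\{0\}$ the measured intensities, and $\chi\subset\mathbb C^n$ a nonempty closed set. We seek $x\in\chi$ with $|Mx|^2=r$ or, for noisy data, a minimizer of
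$$f(x)=\big\||Mx|-\sqrt r\big\|^2 .$$
The main example is the phase diversity model
$$M=\frac1{\sqrt m}\begin{pmatrix}FD_1\\ \vdots\\ FD_m\end{pmatrix},\qquad D_l=\operatorname{diag}(e^{\mathrm j\phi_l}),\quad m\ge2, \tag{1}$$
where $F$ is the unitary discrete Fourier transform.

The case $\chi=\mathbb C^n$ covers a support constraint, by deleting columns of $M$. It also covers an amplitude constraint, by appending an identity block [1, Proposition 2].

### 2.2 Feasibility model and projectors

Put $A=M(\chi)$ and $B=\{y:|y|^2=r\}$. With $\mathcal I=\{i:r_i>0\}$, define the *amplitude ratio*
$$\gamma(y)=\min_{i\in\mathcal I}\frac{|y_i|}{\sqrt{r_i}}.$$
Where $\gamma(y)>0$, the projector $P_B$ is single-valued and real analytic. Its entries are $\sqrt{r_i}\,y_i/|y_i|$ on $\mathcal I$ and zero elsewhere. If $\gamma(Mx)>0$, then $\nabla f(x)=2(x-M^*P_B(Mx))$.

A closed set $\Omega$ is *prox-regular* at $\hat y$ [15] if, for some $K$ and all $a,a'\in\Omega$ near $\hat y$,
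$$\langle p,a'-a\rangle\le K\|p\|\,\|a'-a\|^2\qquad(p\in N_\Omega(a)). \tag{2}$$
Convex sets and smooth submanifolds, including $B$, have this property at all their points.

## 3 The projection algorithm

Fix $\lambda\in[0,1)$. The DRAP operator is
$$T=P_A\big((1+\lambda)P_B-\lambda\operatorname{Id}\big)-\lambda(P_B-\operatorname{Id}).$$
A *DRAP sequence* is generated, with arbitrary selections, by
$$b_k\in P_B(y_k),\quad q_k=y_k-b_k,\quad a_k\in P_A(b_k-\lambda q_k),\quad y_{k+1}=a_k+\lambda q_k .$$
The reconstruction is $x_k=M^*y_k$. Put $p_k=b_k-\lambda q_k-a_k$. Then $p_k\in N_A(a_k)$, $q_k\in N_B(b_k)$, and
$$d_k:=y_{k+1}-y_k=-p_k-q_k,\qquad e_k:=b_k-a_k=p_k+\lambda q_k. \tag{3}$$

If $\chi=\mathbb C^n$, write $P=MM^*$ and $Q=\operatorname{Id}-P$. The iteration becomes
$$y_{k+1}=Pb_k+\lambda Q(y_k-b_k). \tag{4}$$
Comparing components in $A$ and $A^\perp$ gives
$$Pb_k=(1-\lambda)y_{k+1}+\lambda b_k+\lambda Qd_k. \tag{5}$$

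Our two thresholds are
$$\gamma_\lambda=\max\Big\{\frac{\lambda}{1+\lambda},\frac{\lambda^2}{1-\lambda+\lambda^2}\Big\},\qquad
\theta_\lambda=\lambda+(1-\lambda)\gamma_\lambda=\max\Big\{\frac{2\lambda}{1+\lambda},\frac{\lambda}{1-\lambda+\lambda^2}\Big\}.$$
Both are less than $1$. The first entries attain the maxima for $\lambda\le1/2$, and the second for $\lambda\ge1/2$.

## 4 Convergence analysis

### 4.1 Results from Lyapunov analysis

We shall construct energies $E_k$ that satisfy, with fixed constants $c,C_0>0$,
$$\|e_k\|^2\le E_k\le\|e_k\|^2+C_0\|d_k\|^2,\qquad E_{k+1}\le E_k-c\|d_k\|^2. \tag{6}$$
The first construction weights two projection inequalities, in the spirit of the multiplier method of control theory [16]. Set
$$\nu=\max\{2\lambda-1,0\},\quad \kappa=(1-\lambda)\nu,\quad \alpha=\lambda-\kappa/2,\quad \tau=1+\lambda-\kappa .$$
Then $\kappa\le1/8$, $\lambda^2\le\alpha\le\lambda$, $\tau\ge1$ and $\tau\gamma_\lambda=\lambda(1+\nu)$. Define
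$$V_k=\|Qb_k\|^2+\alpha\|Pd_k\|^2+\frac{\kappa}{2\lambda}\|Qd_k\|^2,$$
where the last term is omitted for $\lambda\le1/2$.

**Lemma 1 (sharp descent inequality).** *Let $\chi=\mathbb C^n$ and $\gamma_0>\gamma_\lambda$. If $\gamma(y_k),\gamma(y_{k+1})\ge\gamma_0$, then*
$$V_{k+1}\le V_k-(\gamma_0-\gamma_\lambda)\|b_{k+1}-b_k\|^2. \tag{7}$$
*Moreover, $E_k=V_k+(1-\lambda)(\gamma_0-\gamma_\lambda)\|d_k\|^2$ satisfies (6), with constants depending only on $\lambda$ and $\gamma_0$.*

*Proof.* Let $u=b_{k+1}-b_k$. For $b\in P_B(y)$ and $b'\in B$, an entrywise computation gives
$$2\langle y,b-b'\rangle=\sum_{i\in\mathcal I}\frac{|y_i|}{\sqrt{r_i}}\,|b_i-b_i'|^2. \tag{8}$$
Thus $2\langle y_{k+1},u\rangle$ and $-2\langle y_k,u\rangle$ are both at least $\gamma_0\|u\|^2$. Add these inequalities with the nonnegative weights $\tau-\alpha$ and $\alpha$. Since $\tau-2\alpha=1-\lambda$,
$$\tau\gamma_0\|u\|^2\le2\langle(1-\lambda)y_{k+1}+\alpha d_k,u\rangle .$$
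By (5), $(1-\lambda)y_{k+1}=(1-\lambda)b_k-Qb_k-\lambda Qd_k$. We also have
$$2\langle b_k,u\rangle=-\|u\|^2,\qquad 2\langle Qb_k,u\rangle=\|Qb_{k+1}\|^2-\|Qb_k\|^2-\|Qu\|^2.$$
Substitution yields
$$\begin{aligned}\|Qb_{k+1}\|^2-\|Qb_k\|^2+\tau\gamma_0\|u\|^2\le{}&-(1-\lambda)\|Pu\|^2+\lambda\|Qu\|^2\\&+2\alpha\langle Pd_k,Pu\rangle-\kappa\langle Qd_k,Qu\rangle .\end{aligned} \tag{9}$$

By (4), $Pd_{k+1}=Pu$ and $Qd_{k+1}=\lambda Q(d_k-u)$. Consequently
$$\|Pd_{k+1}\|^2-\|Pd_k\|^2+2\langle Pd_k,Pu\rangle=2\|Pu\|^2-\|P(d_k-u)\|^2$$
and, for $\lambda>0$,
$$\frac{\|Qd_{k+1}\|^2-\|Qd_k\|^2}{2\lambda}-\langle Qd_k,Qu\rangle=\frac{\lambda}{1-\lambda}\|Qu\|^2-\frac{1-\lambda^2}{2\lambda}\Big\|Qd_k+\frac{\lambda}{1-\lambda}Qu\Big\|^2 .$$
Add $\alpha$ times the first identity and $\kappa$ times the second to (9), and discard their final squares:
$$V_{k+1}-V_k+\tau\gamma_0\|u\|^2\le(3\lambda-1-\kappa)\|Pu\|^2+\lambda(1+\nu)\|Qu\|^2 .$$
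The inequality $3\lambda-1-\kappa\le\lambda(1+\nu)$ is equivalent to $2\lambda-1\le\nu$. Hence the right side is at most $\tau\gamma_\lambda\|u\|^2$, which proves (7).

By convexity of the squared norm,
$$\|d_{k+1}\|^2=\|Pu\|^2+\lambda^2\|Q(d_k-u)\|^2\le\lambda\|d_k\|^2+\frac{\|u\|^2}{1-\lambda}.$$
With (7), this gives the descent in (6) for $c=(1-\lambda)^2(\gamma_0-\gamma_\lambda)$. The other two bounds follow from $\|e_k\|^2=\|Qb_k\|^2+\lambda^2\|Pd_k\|^2$ and $\alpha\ge\lambda^2$. ∎

A second energy handles nonlinear constraints, such as nonnegativity, near a solution.

**Lemma 2 (descent for prox-regular sets).** *Let $A$ be prox-regular at $\hat y\in A\cap B$. There is $\delta>0$ such that $E_k=\|e_k\|^2+3(1-\lambda)^{-2}\|d_k\|^2$ satisfies (6) whenever $y_k\in\mathbb B_\delta(\hat y)$.*

*Proof.* Write $\Delta p=p_{k+1}-p_k$, $\Delta q=q_{k+1}-q_k$, $\Sigma=\|\Delta p\|^2+\|\Delta q\|^2$ and $d=d_{k+1}$. By (3), $d_k=d+\Delta p+\Delta q$ and
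$$u:=b_{k+1}-b_k=d+\Delta p,\qquad v:=a_{k+1}-a_k=d-\lambda\Delta q .$$
The four projected points lie within $O(\delta)$ of $\hat y$, and the four normal vectors have norm $O(\delta)$. By (2), each of
$$-\langle q_{k+1},u\rangle,\quad-\langle p_{k+1},v\rangle,\quad-\langle\Delta q,u\rangle,\quad-\langle\Delta p,v\rangle$$
is therefore at most $R:=K'\delta(\|d\|^2+\Sigma)$, for a constant $K'$.

Since $e_{k+1}=-d-(1-\lambda)q_{k+1}=-\lambda d+(1-\lambda)p_{k+1}$,
$$\begin{aligned}\|e_{k+1}\|^2-\|e_k\|^2&\le2\langle e_{k+1},u-v\rangle\le-2\langle d,u-\lambda v\rangle+4R\\&=-2(1-\lambda)\|d\|^2-2\langle d,\Delta p+\lambda^2\Delta q\rangle+4R\\&\le-(1-\lambda)\|d\|^2+\frac{2\Sigma}{1-\lambda}+4R .\end{aligned}$$
Expanding $\|d_k\|^2$ gives
$$\|d\|^2-\|d_k\|^2=-\Sigma-2\lambda\langle\Delta p,\Delta q\rangle-2\langle\Delta q,u\rangle-2\langle\Delta p,v\rangle\le-(1-\lambda)\Sigma+4R .$$
For small $\delta$, these estimates imply
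$$E_{k+1}-E_k\le-\tfrac{1-\lambda}{2}(\|d\|^2+\Sigma)\le-\tfrac{1-\lambda}{6}\|d_k\|^2 . \qquad∎$$

The passage from descent to convergence follows the scheme of Attouch, Bolte and Svaiter [17]. We use the Łojasiewicz inequality [18, Theorem 3.1] in the following form. Let $G$ be semialgebraic, with closed domain on which it is continuous. Near each point $z_0$ of the domain,
$$|G(z)-G(z_0)|^\vartheta\le C\operatorname{dist}(0,\partial G(z))$$
for some $C>0$ and $\vartheta\in(0,1)$. At noncritical points this is immediate.

**Lemma 3 (finite length).** *Let $\chi$ be semialgebraic, $Y$ bounded, $\ell\ge0$ and $c,C_0>0$. There are $\eta,C>0$ and $\vartheta\in(\frac12,1)$ such that, whenever $y_k\in Y$, (6) holds and $\ell\le E_{k+1}\le E_k\le\ell+\eta$,*
$$(E_k-\ell)^\vartheta\le C\|d_k\|,\qquad \|d_k\|\le C\big[(E_k-\ell)^{1-\vartheta}-(E_{k+1}-\ell)^{1-\vartheta}\big]. \tag{10}$$
*If these conditions hold for all large $k$, then $(y_k)$ has finite length, $E_k\to\ell$, and $\|y_k-\lim_i y_i\|=O(k^{-\omega})$ for some $\omega>0$.*

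*Proof.* Let $G(a,b)=\|a-b\|^2$ on $A\times B$ and $G=+\infty$ elsewhere. By (3),
$$\partial G(a_k,b_k)\ni2\big(-e_k+(1-\lambda)p_k,\ e_k+(1-\lambda)q_k\big)=(2\lambda d_k,-2d_k).$$
The pairs $(a_k,b_k)$ lie in a compact set $Z\subset A\times B$ determined by $Y$. Cover $Z\cap\{G=\ell\}$ by finitely many Łojasiewicz neighborhoods, and take a common exponent $\vartheta>1/2$. Their union contains all points of $Z$ at which $|G-\ell|$ is small enough.

By (6), $\|d_k\|^2\le\eta/c$ and $|G(a_k,b_k)-\ell|\le(1+C_0/c)\eta$. For small $\eta$ we obtain
$$(E_k-\ell)^\vartheta\le|G(a_k,b_k)-\ell|^\vartheta+(C_0\|d_k\|^2)^\vartheta\le C\|d_k\|.$$
If $E_k=\ell$, then $d_k=0$. Otherwise concavity bounds the bracket in (10) from below by $(1-\vartheta)c\|d_k\|^2(E_k-\ell)^{-\vartheta}$. This proves (10) after enlarging $C$.

Summing (10) gives finite length, and hence $E_k\to\ell$. Finally, $\varepsilon_k=E_k-\ell$ satisfies $\varepsilon_{k+1}\le\varepsilon_k-cC^{-2}\varepsilon_k^{2\vartheta}$. Thus $\varepsilon_k=O(k^{-1/(2\vartheta-1)})$, and $\sum_{i\ge k}\|d_i\|\le C\varepsilon_k^{1-\vartheta}$ gives the rate. ∎

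**Theorem 1 (global convergence criterion).** *Let $\chi=\mathbb C^n$, let the data $r$ be arbitrary, and let $(y_k)$ be any DRAP sequence.*

*(i) If $\liminf_k\gamma(y_k)>\gamma_\lambda$, then $(y_k)$ has finite length and converges to a fixed point of $T$. The reconstructions converge to a stationary point $x_\infty$ of $f$ with $\gamma(Mx_\infty)>\theta_\lambda$.*

*(ii) The hypothesis of (i) holds if $y_0=Mx_0$ and*
$$\big\||Mx_0|-\sqrt r\big\|\le0.95\,(1-\theta_\lambda)\min_{i\in\mathcal I}\sqrt{r_i}. \tag{11}$$

*Proof.* (i) By (4), $\|y_{k+1}\|\le\lambda\|y_k\|+\|\sqrt r\|$, so the sequence is bounded. Lemma 1 gives (6) for large $k$. Lemma 3, with $\ell=\lim E_k$, gives finite length.

The limit $y_\infty$ satisfies $\gamma(y_\infty)>\gamma_\lambda\ge0$. Hence $T$ is continuous there and $y_\infty$ is a fixed point. With $b_\infty=P_B(y_\infty)$, equations (4) and (5) give
$$Mx_\infty=Pb_\infty=(1-\lambda)y_\infty+\lambda b_\infty .$$
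It follows that $\gamma(Mx_\infty)>\theta_\lambda$, $P_B(Mx_\infty)=b_\infty$ and $\nabla f(x_\infty)=0$.

(ii) Put $\rho=\min_{\mathcal I}\sqrt{r_i}$. The left side of (11) is $\|q_0\|$. Since $Qb_0=-Qq_0$ and $d_0=-Pq_0+\lambda Qq_0$, we have $V_0\le\frac{17}{16}\|q_0\|^2$. Let $R=\sqrt{17/16}\,\|q_0\|/(1-\lambda)$. By (11), $\gamma_0:=1-R/\rho>\gamma_\lambda$.

We show by induction that $\|q_k\|\le R$ and $V_k\le V_0$. Both hold for $k=0$. If they hold for $k$, then
$$\|q_{k+1}\|\le\|y_{k+1}-b_k\|=\|Qb_k-\lambda Qq_k\|\le\sqrt{V_0}+\lambda R\le R .$$
Thus $\gamma(y_k),\gamma(y_{k+1})\ge\gamma_0$, and (7) gives $V_{k+1}\le V_0$. ∎

**Theorem 2 (local convergence of DRAP).** *Consider either of the following situations.*

*(i) The set $\chi$ is semialgebraic, $\tilde y\in A\cap B$, and $A$ is prox-regular at $\tilde y$. For $\chi=\mathbb C^n$, this allows every solution.*

*(ii) We have $\chi=\mathbb C^n$, the point $\tilde x$ is a local minimizer of $f$ with $\gamma(M\tilde x)>\theta_\lambda$, and*
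$$\tilde y=\frac{M\tilde x-\lambda P_B(M\tilde x)}{1-\lambda}.$$

*For each $\delta>0$, every DRAP sequence starting close enough to $\tilde y$ stays in $\mathbb B_\delta(\tilde y)$ and has finite length. In case (i), its limit lies in $A\cap B$. In case (ii), $x_k$ tends to a local minimizer of $f$ with value $f(\tilde x)$. The convergence in (ii) is linear if $\nabla^2f(\tilde x)$ is positive definite on $(\mathrm j\tilde x)^\perp$.*

*Proof.* In case (i), take $\ell=0$ and the energy of Lemma 2.

In case (ii), put $\tilde a=M\tilde x$ and $\tilde b=P_B(\tilde a)$. Stationarity gives $P\tilde b=\tilde a$. The amplitude condition gives $P_B(\tilde y)=\tilde b$ and $\gamma(\tilde y)>\gamma_\lambda$, so $T\tilde y=\tilde y$ by (4). Take $\ell=f(\tilde x)$ and the energy of Lemma 1 with $\gamma_\lambda<\gamma_0<\gamma(\tilde y)$. As $y_k\to\tilde y$, we have $(a_k,b_k)\to(\tilde a,\tilde b)$. Hence $E_k\ge\|e_k\|^2\ge f(M^*a_k)\ge\ell$ for $y_k$ near $\tilde y$.

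In both cases, $y_{k+1}\to\tilde y$ and $E_k\to\ell$ as $y_k\to\tilde y$. After decreasing $\delta$, Lemma 3 therefore applies whenever $y_k\in\mathbb B_\delta(\tilde y)$. If $y_0,\dots,y_k$ lie in this ball, (10) gives
$$\|y_{k+1}-\tilde y\|\le\|y_0-\tilde y\|+C(E_0-\ell)^{1-\vartheta}.$$
The right side is less than $\delta$ when $y_0$ is close to $\tilde y$. By induction the sequence stays in the ball. It has finite length, and $\|e_k\|^2\to\ell$.

In case (i), (3) now gives $p_k,q_k\to0$, so the limit lies in $A\cap B$. In case (ii), the proof of Theorem 1(i) gives $f(x_\infty)=\|Qb_\infty\|^2=\ell$. For small $\delta$, this makes $x_\infty$ a local minimizer.

It remains to prove the linear rate. By (5),
$$Mx_{k+1}=Pb_k=(1-\lambda)y_k+\lambda b_k+O(\|d_k\|).$$
The point $(1-\lambda)y_k+\lambda b_k$ projects to $b_k$, and $P_B$ is Lipschitz near $\tilde a$. Hence $b'=P_B(Pb_k)$ satisfies $b'-b_k=O(\|d_k\|)$. It follows that $\nabla f(x_{k+1})=2M^*(b_k-b')=O(\|d_k\|)$ and, by (8),
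$$\|Qb_k\|^2-f(x_{k+1})=2\langle Pb_k,b'-b_k\rangle=O(\|d_k\|^2).$$
The Hessian condition and the phase invariance of $f$ give $f-\ell\le C\|\nabla f\|^2$ near $\tilde x$. Thus $E_k-\ell=O(\|d_k\|^2)$. By (6), $E_k-\ell$ and $\|d_k\|$ decay geometrically. ∎

**Remark 1 (scope).** By Lemma 3, convergence in both theorems is at least polynomially fast. Condition (11) involves neither an unknown solution nor $\sigma_2$, but it is restrictive when some positive intensity is very small. Theorem 1 does not assert that the limit is a global minimizer. Convergence from every starting point is false in general, as Example 2 shows.

### 4.2 A result from spectral analysis

Let $\chi=\mathbb C^n$ and $\hat y=M\hat x\in B$. The derivative of $P_B$ at $\hat y$ is the orthogonal projector $\Pi$ on $\mathcal T=\{\mathrm j\hat y\odot t:t\in\mathbb R^N\}$. Define
$$\sigma_2=\max\{\|\Pi Mh\|:\|h\|=1,\ h\perp\mathrm j\hat x\}.$$
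For positive intensities this is the constant of [1, 6], but zero intensities are allowed here.

Assume $0<\sigma_2<1$ and put
$$\varsigma=\sqrt{1-\sigma_2^2},\qquad\lambda_*=\frac{1-\varsigma}{1+\varsigma},$$
$$\varrho(\lambda)=\begin{cases}\frac12\Big((1+\lambda)\sigma_2^2+\sqrt{(1+\lambda)^2\sigma_2^4-4\lambda\sigma_2^2}\Big),&\lambda\le\lambda_*,\\[2pt] \sigma_2\sqrt\lambda,&\lambda\ge\lambda_*.\end{cases}$$
Let $\beta_k=\varrho(\lambda)^k$ for $\lambda\ne\lambda_*$, and $\beta_k=(k+1)\varrho(\lambda)^k$ for $\lambda=\lambda_*$.

**Theorem 3 (exact linear rate).** *There is a constant $C$ such that, for $y_0=Mx_0$ with $x_0$ close enough to $\hat x$,*
$$\operatorname{dist}_{\rm opt}(x_k,\hat x)\le C\beta_k\operatorname{dist}_{\rm opt}(x_0,\hat x)\qquad(k\ge0).$$
*There are such $x_0$ arbitrarily close to $\hat x$ with $\limsup_k\operatorname{dist}_{\rm opt}(x_k,\hat x)/\beta_k>0$. Moreover, $\varrho(\lambda)<\sigma_2$, and $\varrho$ attains its minimum only at $\lambda_*$, where*
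$$\varrho(\lambda_*)=1-\sqrt{1-\sigma_2^2}.$$

*Proof.* By (4), the derivative of $T$ at $\hat y$ is $J=P\Pi+\lambda Q(\operatorname{Id}-\Pi)$. We use the principal angle decomposition of two subspaces; see, for example, [19]. The space is the orthogonal sum of
$$A\cap\mathcal T=\mathbb R\,\mathrm j\hat y,\qquad\mathcal W:=A^\perp\cap\mathcal T^\perp,\qquad A\cap\mathcal T^\perp,\qquad A^\perp\cap\mathcal T,$$
on which $J$ equals $1,\lambda,0,0$ respectively, and of planes invariant under $P$ and $\Pi$. Each plane has an orthonormal basis, with first vector in $A$ and second in $A^\perp$, in which
$$\Pi=\begin{pmatrix}s&t\\t&1-s\end{pmatrix},\qquad J=\begin{pmatrix}s&t\\-\lambda t&\lambda s\end{pmatrix},\qquad t=\sqrt{s(1-s)} .$$
Here $0<s\le\sigma_2^2$, and $s=\sigma_2^2$ occurs. The eigenvalues on such a plane solve
$$\mu^2-(1+\lambda)s\mu+\lambda s=0. \tag{12}$$

By the quadratic formula, the largest modulus of a root increases strictly with $s$ and equals $\varrho=\varrho(\lambda)$ at $s=\sigma_2^2$. For this $s$, the root is double exactly when $\lambda=\lambda_*$. Therefore $\|J^k|_{\mathcal V}\|\le C_1\beta_k$ on $\mathcal V=(\mathbb R\,\mathrm j\hat y\oplus\mathcal W)^\perp$.

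Keep $s=\sigma_2^2$. The polynomial in (12) is positive at $\mu=\sigma_2$, and its vertex lies to the left of $\sigma_2$. Nonreal roots have modulus $\sigma_2\sqrt\lambda$. Hence $\varrho<\sigma_2$. The roots also satisfy $(1-\mu_1)(1-\mu_2)=\varsigma^2$. For $\lambda<\lambda_*$ they are real and distinct, so the larger exceeds $1-\varsigma$. For $\lambda\ge\lambda_*$, the value $\sigma_2\sqrt\lambda$ increases strictly from $1-\varsigma$. This proves the assertions about $\varrho$.

We turn to the nonlinear iteration, where the eigenvalue $\lambda$, which may exceed $\varrho$, must be eliminated. Write
$$y=e^{\mathrm j\varphi}(\hat y+w+v),\qquad\varphi=\arg(\hat y^*y),\quad w\in\mathcal W,\quad v\in\mathcal V .$$
Since $\hat y^*Py=\hat y^*y$, we have $\operatorname{dist}_{\rm opt}(M^*y,\hat x)=\|Pv\|$. For $y_0\in A$, we have $w_0=0$ and $\varepsilon:=\|v_0\|=\operatorname{dist}_{\rm opt}(x_0,\hat x)$.

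The operator $T$ commutes with global phase shifts. It thus induces an analytic map $(w,v)\mapsto(w^+,v^+)$ near zero, with derivative $J|_{\mathcal W\oplus\mathcal V}$. This derivative has spectral radius less than $1$. Hence $\|w_k\|+\|v_k\|=O(c^k\varepsilon)$ for some $c<1$ and all small $\varepsilon$.

For small $w\in\mathcal W$, we have $P_B(\hat y+w)=\hat y$ and $T(\hat y+w)=\hat y+\lambda w$. Thus $v^+=0$ whenever $v=0$, and consequently
$$v_{k+1}=Jv_k+O(c^k\varepsilon\|v_k\|).$$
Variation of constants and $\beta_{k-1-i}\beta_i\le\varrho^{-1}(i+1)\beta_k$ give
$$\|v_k-J^kv_0\|\le C_2\,\varepsilon\beta_k\sum_{i<k}(i+1)c^i\,\frac{\|v_i\|}{\beta_i}.$$
For small $\varepsilon$, induction yields
$$\|v_k\|\le2C_1\beta_k\varepsilon,\qquad\|v_k-J^kv_0\|\le C_3\beta_k\varepsilon^2. \tag{13}$$
The first inequality is the required upper bound.

For the lower bound, choose $v_0\in A$ in a plane with $s=\sigma_2^2$. Then $PJ^kv_0=\pi_kv_0$, where $\pi_0=1$, $\pi_1=s$, and $\pi_k$ obeys the recurrence with characteristic equation (12). If $\lambda=0$, then $\pi_k=\beta_k$. If $\lambda>0$, the polynomial in (12) equals $\lambda s(1-s)\ne0$ at $\mu=s$. So both modes occur in $\pi_k$ when the roots are distinct, and $k\varrho^k$ occurs when they coincide. In all cases $\limsup|\pi_k|/\beta_k>0$, and (13) finishes the proof for small $\varepsilon$. ∎

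**Remark 2 (acceleration).** Equation (12) is also the characteristic equation of Nesterov's method with momentum $\lambda$ on a quadratic. At $\lambda_*$, the asymptotic number of iterations per digit has order $(1-\sigma_2)^{-1/2}$. The bound of [1] and the AP rate $\sigma_2^2$ of [8] give order $(1-\sigma_2)^{-1}$. Optimal parameters for other methods were found in [9, 19, 20], and generalized alternating projections also achieve a square-root speed-up [20]. We claim optimality only within the DRAP family.

**Remark 3 (the estimate of [1]).** The last step of the proof of [1, Theorem 1] identifies the errors in $y_k$ and $x_k$, which requires $y_k\in A$. The stated estimate nevertheless holds. On each plane above,
$$\|Jv\|^2=s\|\Pi v\|^2+\lambda^2s\|v-\Pi v\|^2,$$
so $\|J|_{\mathcal V}\|\le\sigma_2$. Hence, for any $c\in(\sigma_2,1)$, we have $\|v_{k+1}\|\le c\|v_k\|$ for all $k$ if $x_0$ is close enough to $\hat x$. This argument also covers $\sigma_2=0$.

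### 4.3 The choice of phase diversities

The question in [1, Section 4.2] asks for two diversities that make the two intensity constraints transversal, or that otherwise ensure metric subregularity of $T-\operatorname{Id}$.

Transversality never holds: both constraint sets lie on the sphere $\|x\|=\|\hat x\|$, so $\pm\hat x$ are normal to both. However, $\sigma_2<1$ is sufficient. In that case $\ker(J-\operatorname{Id})=\mathbb R\,\mathrm j\hat y$. For $y=e^{\mathrm j\varphi}(\hat y+z)$ with small $z\perp\mathrm j\hat y$, we obtain $\|Ty-y\|\ge c\|z\|\ge c\operatorname{dist}(y,\operatorname{Fix}T)$ for some $c>0$.

To prove $\sigma_2<1$ in model (1), it suffices to show that
$$\operatorname{Re}\big(\overline{FD_l\hat x}\odot FD_lh\big)=0\qquad(l=1,2) \tag{14}$$
forces $h\in\mathbb R\,\mathrm j\hat x$, because $Mh\in\mathcal T$ implies (14). The almost sure gap of [6] uses oversampled transforms. The next result needs only $2n$ intensities.

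**Proposition 1 (two generic images).** *In model (1) with square $F$, fix $\hat x\ne0$. Then $\sigma_2<1$ for almost every choice of diversities, unless $\hat x$ has exactly two nonzero entries and they have equal modulus. In that case $\sigma_2=1$ for almost every choice.*

*Proof.* Write $x=\hat x$. In the exceptional case, changing the sign of one nonzero entry of $x$ gives a solution $h\perp\mathrm jx$ of (14), for every image. This implies $\sigma_2=1$ whenever all intensities are positive, which holds almost everywhere.

Otherwise there is a pixel, labelled $0$, with $x_0\ne0$ and $2|x_0|^2\ne\|x\|^2$. Consider the complex linear system in $(h,h')$
$$(FD_lh)\odot(\bar FD_l^{-1}\bar x)+(FD_lx)\odot(\bar FD_l^{-1}h')=0\qquad(l=1,2).$$
For unitary $D_l$ and $h'=\bar h$, this is (14). It suffices to show that its kernel is $\mathbb C(x,-\bar x)$, that is, that its rank is $2n-1$. The minors are Laurent polynomials in the diagonal entries of $D_1,D_2$. A nonzero Laurent polynomial is nonzero almost everywhere on the torus. We therefore need only one example with invertible complex diagonals.

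Rescale the rows of $F$ by constants of modulus $\sqrt n$ so that column $0$ consists of ones. The other columns then have mean zero. Let $D_l$ equal $t_l$ at pixel $0$ and $1$ elsewhere. Subtracting a multiple of $(x,-\bar x)$ from a solution, assume $h_0=0$.

Let $X$, $H$, $H'$ be $Fx$, $Fh$, $\bar Fh'$ with the contribution of pixel $0$ removed. They have mean zero, and the system reads
$$R_{t_l}\odot H+H'+h_0'/t_l=0,\qquad R_t=\frac{\bar x_0/t+\bar X}{tx_0+X}.$$
The mean of $|X|^2$ is $\|x\|^2-|x_0|^2$. Expansion at $t=0$ therefore gives
$$\operatorname{mean}(1/R_t)=t^2\,\bar x_0^{-2}\big(2|x_0|^2-\|x\|^2\big)+O(t^3).$$
Fix a small $t_1\ne0$ for which the entries of $R_{t_1}$ are finite and nonzero and this mean is nonzero. Since $R_t\to0$ as $t\to\infty$, the vector $1/(R_{t_1}-R_{t_2})$ is defined and has nonzero mean for large $t_2$. Subtracting the two equations gives
$$H=\frac{h_0'(1/t_2-1/t_1)}{R_{t_1}-R_{t_2}}.$$
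Taking means gives $h_0'=0$. Hence $H=H'=0$ and $h=h'=0$. ∎

We next consider defocus. Let the aperture $S=-S\subset\mathbb Z^2$ be finite and not contained in a line, and restrict $M$ to the columns in $S$. Assume Nyquist sampling, meaning that the points of $S-S$ are distinct modulo the Fourier grid. We impose one geometric condition:

**(E)** Every edge of the convex hull of $S$ whose endpoints have equal norm contains a third point of $S$.

Centered lattice rectangles satisfy (E). So does the disc $|\xi|^2\le1979$, whose radius corresponds to the simulation parameters of [1]. Up to symmetry, its vertices are $(6,44)$, $(11,43)$, $(17,41)$, $(23,38)$ and $(26,36)$.

**Proposition 2 (two defocused images).** *Assume (E). Let $\phi_2(\xi)-\phi_1(\xi)=\zeta|\xi|^2$, where $\zeta i\notin\pi\mathbb Z$ for all integers $1\le i\le\max_S|\xi|^2$. Then $\sigma_2<1$ for every $\hat x$ without zeros on $S$.*

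Reading autocorrelations inward from the edge of the support is a classical idea [21, 22]. We apply it to (14) in several directions.

*Proof.* Absorb $D_1$ into $x=\hat x$ and into a solution $h$ of (14). Put $g_\xi=h_\xi/x_\xi$ and $\check g_\xi=-\bar g_{-\xi}$. Fourier inversion of (14) gives, for every $w\in\mathbb Z^2$ and $z\in\{0,\zeta\}$,
$$\sum_{\xi,\xi'\in S,\ \xi+\xi'=w}x_\xi\bar x_{-\xi'}\,(g_\xi-\check g_{\xi'})\,e^{\mathrm jz(|\xi|^2-|\xi'|^2)}=0. \tag{15}$$
Call $(g_\xi,\check g_\xi)$ the *color* of $\xi$. Order $S$ by a linear functional that is injective on $S$, and let $\xi_0$ be the highest point. Taking $w=2\xi_0$ shows that its color has the form $(c,c)$.

Suppose some point has another color, and let $\xi_1$ be the highest such point. We claim that $|\xi_1|=|\xi_0|$. Take $w=\xi_0+\xi_1$. Any decomposition of $w$ that does not use $\xi_0$ consists of two points above $\xi_1$, and so contributes zero. With $i=|\xi_1|^2-|\xi_0|^2$, equation (15) becomes
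$$x_{\xi_1}\bar x_{-\xi_0}(g_{\xi_1}-c)e^{\mathrm jzi}+x_{\xi_0}\bar x_{-\xi_1}(c-\check g_{\xi_1})e^{-\mathrm jzi}=0 .$$
If $i\ne0$, then $\sin(\zeta i)\ne0$. The two values of $z$ then force $g_{\xi_1}=\check g_{\xi_1}=c$, a contradiction. This proves the claim.

Consider a hull edge $[v,v']$ with $|v|\ge|v'|$. Tilt its outer normal slightly, so that the highest points of $S$ are those on the edge, in order from $v$ to $v'$. Points inside the edge have norm less than $|v|$, so by the claim they have the color of $v$. The same holds for $v'$ if $|v'|<|v|$. If $|v'|=|v|$, the point supplied by (E) has the color of both endpoints. Thus all vertices have one color.

Finally, choose the order so that $\xi_0$ has maximal norm. Every point of $S$ with that norm is a vertex, so the claim excludes a second color. Hence $g\equiv c$ and $c=-\bar c$, which means $h\in\mathbb R\,\mathrm jx$. ∎

Neither proposition estimates the size of the gap.

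## 5 Examples

**Example 1 (both criteria of [1] fail).** In (1), take $n=m=2$, $D_1=\operatorname{Id}$, $D_2=\operatorname{diag}(1,\mathrm j)$ and $\hat x=(1,e^{\mathrm j\pi/4})$. The intensities are positive. They are equivalent to $\|x\|^2=2$ and $\bar x_1x_2=e^{\mathrm j\pi/4}$, so the solution is unique up to a global phase.

At $x=(1+\varepsilon,(1-\varepsilon)e^{\mathrm j\pi/4})$, the intensities change by only $O(\varepsilon^2)$. Hence $\sigma_2=1$ and $\|T(Mx)-Mx\|=O(\varepsilon^2)$. By Theorem 2(i), all fixed points near $\hat y$ are solutions, so their distance from $Mx$ is $\sqrt2|\varepsilon|$. Metric subregularity therefore fails too. Theorem 2 still gives convergence.

In the remaining examples, $0<\lambda<1$, $n=1$ and $M=(\sqrt s,\sqrt{1-s})^T$ with $0<s<1$.

**Example 2 ($\gamma_\lambda$ is optimal).** Let $r=b=(1,0)^T$. For $|z|=1$ with $z\ne1$, put
$$y_k=z^k\Big(\bar zPb-\frac{\lambda}{z-\lambda}Qb\Big).$$
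The first entry of $y_0$ is $\gamma_0=s\bar z-(1-s)\lambda/(z-\lambda)$. If $\gamma_0$ is real and positive, then $P_B(y_k)=z^kb$ and (4) holds. We obtain a nonconvergent DRAP sequence with $\gamma(y_k)=\gamma_0$ for all $k$.

For $z=-1$ and $s\to0$, we have $\gamma_0\to\lambda/(1+\lambda)$. For $s=\lambda/(\lambda+|z-\lambda|^2)$, we have $\gamma_0=\lambda s$, which tends to $\lambda^2/(1-\lambda+\lambda^2)$ as $z\to1$. Thus Theorem 1(i) fails for every smaller threshold. Taking a direct sum with a solved one-pixel problem makes these sequences nonconvergent even modulo global phase.

**Example 3 ($\theta_\lambda$ is optimal).** Let $r=(1,t^2)^T$ with $t\ge0$. Then $\tilde x=\sqrt s+t\sqrt{1-s}$ is a global minimizer of $f$, with amplitude ratios $\theta_1=\sqrt s\,\tilde x$ and, if $t>0$, $\theta_2=\sqrt{1-s}\,\tilde x/t$. When these exceed $\lambda$, the point $\tilde y$ of Theorem 2(ii) is a fixed point.

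On imaginary directions, the derivative of $T$ at $\tilde y$ is $PK+\lambda Q(\operatorname{Id}-K)$. Here $K$ is diagonal with $K_{ii}=(1-\lambda)/(\theta_i-\lambda)$, and $K_{22}=0$ if $t=0$. One eigenvalue is $1$, by phase invariance. The trace gives the other:
$$\mu=\lambda-1+K_{11}\big(s-\lambda(1-s)\big)+K_{22}(1-s-\lambda s).$$

For $t=0$, we have $\theta_1=s$ and $\mu=\lambda(1-\lambda)s/(s-\lambda)$. This exceeds $1$ whenever $\lambda<s<\lambda/(1-\lambda+\lambda^2)$.

Next fix $\theta_1\in(\lambda,2\lambda/(1+\lambda))$, set $t=(\theta_1-s)/\sqrt{s(1-s)}$, and let $s\to0$. Then $\theta_2\to1$ and $\mu\to\lambda(1-K_{11})<-1$.

In both cases the fixed point is unstable. Theorem 2(ii) therefore fails for every smaller threshold, even at global minimizers.
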